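# Second-order minimax quantiles of the integrated square error in the convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is to be recovered from $n$ observations with additive noise of known law. We ask for the smallest bound that the integrated square error (ISE) of some estimator respects with probability $1-\delta$ throughout a given Sobolev class of smoothness $r>1/2$ on the line. The noise is polynomial of order $s\ge0$, with $r+s\ge1$, and its characteristic function has no zero and dominates its derivatives. For fixed $\delta$ we find the first two terms of this bound, with exact constants. The first is Pinsker's risk. The second is of smaller order than the fluctuations of the ISE at a fixed density. It is proportional to the power $(4r+2)/(4r+1)$ of the positive part of the normal quantile, and it involves the best constant in Nash's inequality. One explicit nonlinear estimator attains both terms for every $\delta$, whereas Pinsker's estimator misses the order of the second when $\delta<1/2$. We also give the corresponding expansion for the sinc kernel estimator with a bandwidth of optimal order.

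MSC: 62G07, 62G20, 62C20

Keywords: deconvolution, integrated square error, minimax quantile, Pinsker's bound, Nash inequality, confidence ball

## 1 Introduction

We observe
$$Y_i=X_i+e_i,\qquad i=1,\dots,n,$$
where the $X_i$ are i.i.d. with unknown density $f$, and the $e_i$ are i.i.d. with known law $\eta$ and independent of the $X_i$. The density of the observations is $g=f\star\eta$. An estimator $\hat f$ is a measurable function of the sample with values in $L_2(\mathbb R)$, and $ISE(\hat f,f)=\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L_2$ norm.

Write $\Phi^f(u)=\int e^{iux}f(x)dx$ and $I(k)=\frac1{2\pi}\int k(u)du$. For fixed $r>1/2$ and $L>0$, the density belongs to
$$W(r,L)=\{f\text{ density}:\ |f|_r^2:=I(|u|^{2r}|\Phi^f|^2)\le L\}.$$
We use two conditions on the noise.

**(N1)** $\Phi^\eta$ has no zero, and $|u|^s|\Phi^\eta(u)|$ has a limit in $(0,\infty)$ as $|u|\to\infty$, where $s\ge0$ and $r+s\ge1$.

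**(N2)** $\eta$ has moments of all orders, and $|(\Phi^\eta)^{(j)}|\le C_j|\Phi^\eta|$ for every $j\ge1$.

Condition (N1) is assumed throughout, and (N2) serves only for the lower bound over all estimators. Laplace noise, gamma noise and direct observations ($s=0$) satisfy both, provided $r+s\ge1$. This last inequality is automatic when $\eta$ has a square integrable density.

Put $w=|\Phi^\eta|^{-2}$. The sinc kernel estimator $f_n$ with bandwidth $1/T$ is defined by
$$\Phi^{f_n}(u)=\frac{\mathbf 1_{|u|\le T}}{n\,\Phi^\eta(u)}\sum_{j=1}^ne^{iuY_j}.\tag{1}$$
Butucea (2004), building on Hall (1984), proved that under polynomial noise its ISE is asymptotically normal at each fixed $f$. The variance is proportional to $\|g\|^2$, and for $T$ of the optimal order $n^{1/(2r+2s+1)}$ the standard deviation has order $T^{-2r-1/2}$. She pointed out that the resulting confidence interval depends on $f$ twice: through the bias, which she bounded by its worst value on $W(r,L)$, and through $\|g\|$.

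This suggests asking for a bound on the ISE that holds with given probability on the whole class, and for the best such bound. For $0<\delta<1$ let
$$q_\delta(\hat f)=\inf\Big\{\rho:\ \sup_{f\in W(r,L)}P_f\big(ISE(\hat f,f)>\rho\big)\le\delta\Big\},\qquad q_\delta^*=\inf_{\hat f}q_\delta(\hat f).$$
Thus $q^*_\delta$ is the smallest squared radius of a confidence ball with nonrandom radius and coverage $1-\delta$ on $W(r,L)$.

One might expect $q^*_\delta$ to exceed the minimax risk by a multiple of $z\,T^{-2r-1/2}$, where $z$ is the $(1-\delta)$-quantile of $N(0,1)$. This is not so. A density with large $\|g\|$ must spend part of its Sobolev norm on low frequencies, where it need cause no bias. The worst mean and the worst variance therefore compete, and Nash's inequality gives the exact rate of exchange between them. We prove, under (N1) and (N2), that the excess is
$$\big(c\,z_+^{(4r+2)/(4r+1)}+o(1)\big)\,T^{-2r-(2r+1)/(4r+1)},$$
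and we identify $c$.

The exact first-order minimax risk over Sobolev classes is due to Pinsker (1980) in Gaussian white noise. For directly observed densities it is due to Efroimovich and Pinsker (1982), Golubev (1992) and Schipper (1996); Dalelane (2005) gives a detailed proof for non-integer $r$. Spreading the least favourable density over a long interval, as we do below, is a device from this literature. See Cavalier and Tsybakov (2002) for Gaussian inverse problems, Tsybakov (1997) for general functions of the $L_2$ loss at first order, and Allard (2025) for higher-order terms of the expected loss in the sequence model.

Minimax quantiles were studied systematically by Ma, Verchand and Samworth (2024), who determine them up to constant factors in several models. El Hanchi, Maddison and Erdogdu (2024) obtain exact expressions in finite-dimensional Gaussian problems. Work on confidence balls, such as Baraud (2004), Cai and Low (2006) and Nickl and Szabó (2016), concerns coverage, adaptation and the leading order of the radius. In our problem $\delta$ does not appear at leading order. To our knowledge the term in which it does appear has not been found before, even for direct observations. It is an analogue of the dispersion term in coding theory (Polyanskiy, Poor and Verdú, 2010).

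Section 2 contains the main theorem and its proof. Section 3 treats the estimator (1) and Pinsker's estimator, and Section 4 proves three lemmas. We consider neither exponential noise nor adaptation to $r$ and $L$.

## 2 Results

We begin with the first-order term. Let $F_\kappa$ be the operator that multiplies Fourier transforms by $\kappa$, and let $M_g$ be multiplication by $g$. Let $K$ be the operator $F_\kappa$ with $\kappa=\mathbf 1_{[-T,T]}/\Phi^\eta$, so that $f_n$ is $K$ applied to the empirical measure. Constants $c,C$ may change from line to line.

Pinsker's filter is $\lambda(u)=(1-|u/T|^r)_+$, and we write $\Lambda=F_\lambda$. In this section $T$ is the unique solution of $I(w\lambda(1-\lambda))=nLT^{-2r}$, so that $n/T^{2r+2s+1}$ has a positive finite limit. On $W(r,L)$ the mean ISE of $\Lambda f_n$ is at most Pinsker's risk
$$R_n=LT^{-2r}+\frac{I(w\lambda^2)}n\sim\frac{2r+2s+1}{2s+1}LT^{-2r}.$$

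The second order involves the scales
$$\ell=T^{1/(4r+1)},\qquad\gamma=(T\ell)^{-1/2}=\ell^{-2r-1},\qquad\Delta=\gamma T^{-2r},\qquad U=T^{1/3}.$$
Here $\ell$ will be the width of the least favourable densities. Since $r>1/2$, the quantities $\ell/U$, $U/(\gamma T)$ and $\gamma\ell^2$ are negative powers of $T$. Moreover,
$$n\ge cT^3,\qquad \frac{T^{2s}}n\asymp T^{-2r-1}=\gamma\ell\Delta,\qquad\frac{T^{4s+1}}{n^2}\asymp T^{-4r-1}=\ell\Delta^2.\tag{2}$$
We shall often use that $w\le CT^{2s}$ on $[-T,T]$, and that $\|g\|_\infty\le\|f\|_\infty\le I(|\Phi^f|)\le C$ on $W(r,L)$.

The best constant in the inequality of Nash (1958) for densities is
$$N_r=\sup\big\{\|\varphi\|^{4r+2}/|\varphi|_r^2:\ \varphi\text{ a density},\ |\varphi|_r<\infty\big\}.$$
It is finite because $\|\varphi\|^2\le t/\pi+t^{-2r}|\varphi|_r^2$ for all $t>0$. The ratio is invariant under dilations, so
$$\Psi(t):=\sup_\varphi\big(t\|\varphi\|-|\varphi|_r^2\big)=\sup_{\theta\ge0}\Big(t\theta-\frac{\theta^{4r+2}}{N_r}\Big)=\frac{4r+1}{4r+2}\Big(\frac{N_r}{4r+2}\Big)^{\frac1{4r+1}}t_+^{\frac{4r+2}{4r+1}}.\tag{3}$$
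The first lemma expresses the competition between bias and variance.

**Lemma 1** *For $f\in W(r,L)$ define $\theta\ge0$ by $I(|u|^{2r}|\Phi^f|^2\mathbf 1_{|u|\le U})=\gamma\theta^{4r+2}/N_r$. If $|1-\kappa(u)|\le|u/T|^r\mathbf 1_{|u|>U}$, then, uniformly in $f$,*
$$\|f-F_\kappa f\|^2\le LT^{-2r}-\Delta\,\theta^{4r+2}/N_r,\qquad\ell^{1/2}\|g\|\le\theta+o(1).$$

*Proof.* The first bound follows from Plancherel's formula. For the second, let $\varphi$ have Fourier transform $(1-|u|/U)_+\Phi^f$. It is a density, because Fejér's kernel is one. Hence $\|\varphi\|^{4r+2}\le N_r|\varphi|_r^2\le\gamma\theta^{4r+2}$, that is, $\ell^{1/2}\|\varphi\|\le\theta$. Finally $\|g\|\le\|f\|$ and $\|f-\varphi\|^2\le I(|u||\Phi^f|^2)/U\le C/U=o(1/\ell)$. □

We now define our estimator. To benefit from Lemma 1, let $\lambda_0=1$ on $[-U,U]$ and $\lambda_0=\lambda$ elsewhere, and put $\Lambda_0=F_{\lambda_0}$. The cross term in the ISE vanishes for (1), but it does not for $\Lambda_0f_n$, and for some $f$ its variance is too large. We add a correction that lowers the ISE at those $f$. Set
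$$G_g=\frac1n\Lambda_0KM_gK^*\Lambda_0,\qquad k_1=w\lambda_0^2,\qquad k_2=w\lambda_0(1-\lambda_0),$$
$$\tau_g(k,k')=\operatorname{tr}(F_kM_gF_{k'}M_g)=\frac1{4\pi^2}\iint k(u)k'(u')|\Phi^g(u-u')|^2du\,du'.$$
With $\hat g=f_n\star\eta$ and $\hat b=(1-\Lambda_0)f_n$, let
$$\Gamma=\langle\hat b,G_{\hat g}\hat b\rangle-\frac{\tau_{\hat g}(k_1+k_2,k_2)}{n^2},\qquad f_n^*=\Lambda_0f_n+\frac{\log n}\Delta\,\mathbf 1_{\Gamma>0}\,G_{\hat g}\hat b.\tag{4}$$
The statistic $\Gamma$ estimates the gain from a small step in the direction $G_{\hat g}\hat b$, in the spirit of Stein's (1981) unbiased risk estimate. Finally, put
$$v=\lim\frac{2I(w^2\lambda^3(2-\lambda))}{n^2\ell\Delta^2}=2\pi L^2\,\frac{\int_0^1t^{4s}(1-t^r)^3(1+t^r)\,dt}{\big(\int_0^1t^{2s+r}(1-t^r)\,dt\big)^2}.\tag{5}$$

**Theorem 1** *Let $r>1/2$ and assume (N1) and (N2). For each fixed $\delta\in(0,1)$, with $z$ the $(1-\delta)$-quantile of $N(0,1)$,*
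$$q_\delta^*=R_n+\big(\Psi(z\sqrt v)+o(1)\big)\,T^{-2r-\frac{2r+1}{4r+1}}.$$
*The same expansion holds for $q_\delta(f_n^*)$, where the estimator (4) does not depend on $\delta$.*

**Corollary 2** *Under the same assumptions, let $\mathcal N$ be standard normal. For every $x\ne0$,*
$$\inf_{\hat f}\sup_{f\in W(r,L)}P_f\big(ISE(\hat f,f)>R_n+x\Delta\big)\longrightarrow P\big(\Psi(\sqrt v\,\mathcal N)>x\big),$$
*and $f_n^*$ attains this limit. The minimax mean ISE on $W(r,L)$ is $R_n+o(\Delta)$.*

The worst-case limit law is thus not Gaussian. It lives on $[0,\infty)$ and has an atom of mass $1/2$ at zero.

For $r=1$ the constant is fully explicit, since $N_1=27/(16\pi^2)$ (Carlen and Loss, 1993). The extremal shape is $1+\cos x$ on $[-\pi,\pi]$. With direct observations we obtain $T=(6\pi Ln)^{1/3}$ and
$$q_\delta^*=\frac{3L}{T^2}+\Big[\frac56\Big(\frac9{32\pi^2}\Big)^{1/5}\Big(\frac{108\pi L^2}5\Big)^{3/5}z_+^{6/5}+o(1)\Big]T^{-13/5}.$$
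The second term has order $n^{-13/15}$, while the fluctuations of the ISE of (1) at a fixed density have order $n^{-5/6}$.

The factor $\lambda^3(2-\lambda)$ in (5) corresponds to the variance of the loss at a typical density drawn from Pinsker's prior. The posterior variance would give $\lambda^2$ instead, a discrepancy of the kind described by Freedman (1999). The difference $\lambda^2(1-\lambda)^2$ comes from the prior fluctuations of $|f|_r^2$, which we shall remove by conditioning.

*Proof of Theorem 1 and Corollary 2.* In the first two steps $f$ runs through an arbitrary sequence in $W(r,L)$, so the bounds are uniform on the class. Write $Z=f_n-E_ff_n$.

**Effect of the correction.** Put $b=(1-\Lambda_0)f$, so that $\|b\|\le CT^{-r}$ and $\Lambda_0f_n-f=\Lambda_0Z-b$. Let
$$Q=\langle b,G_gb\rangle,\qquad Q^*=n^{-2}\tau_g(k_1,k_2),\qquad\epsilon_n=T^{-4r-3/2}=\Delta^2\ell\,T^{-1/2}.$$
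We claim that
$$\langle\Lambda_0f_n-f,G_{\hat g}\hat b\rangle=Q^*-Q+O_P(\epsilon_n),\qquad\Gamma=Q-Q^*+O_P(\epsilon_n).\tag{6}$$

Fourier inversion and $r+s\ge1$ give
$$E_f\|\hat g-g\|_\infty\le C(Tn^{-1/2}+T^{1/2-r-s})\le CT^{-1/2},\qquad E_f\|\hat g-g\|^2\le CT^{-2}.$$
For any bounded function $g_1$ we have $\|G_{g_1}\|_{op}\le CT^{-2r-1}\|g_1\|_\infty$. Both $\|\hat b\|$ and $\|\Lambda_0f_n-f\|$ are $O_P(T^{-r})$. With the first bound of Lemma 2, this shows that $\hat g$ may be replaced by $g$ in (6).

Now $Z$ is an average of $n$ centred i.i.d. vectors of squared norm at most $CT^{2s+1}$. Its covariance operator
$$\Sigma_Z=n^{-1}(KM_gK^*-Kg\otimes Kg)$$
has norm $O(T^{-2r-1})$ and trace $O(T^{-2r})$. So, for any bounded operator $B$, the centred variable $\langle b,BZ\rangle$ has variance at most $C\|B\|_{op}^2T^{-4r-1}$. The same bound holds for the variance of $\langle Z,BZ\rangle$. Indeed, the off-diagonal terms of this double sum contribute at most $2\|B\|^2_{op}\|\Sigma_Z\|_{op}\operatorname{tr}\Sigma_Z$, and the diagonal terms at most $C\|B\|^2_{op}T^{-4r}/n$.

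Since $G_g\hat b=G_g(b+(1-\Lambda_0)Z)$, the two scalar products in (6) and (4) are within $O_P(\epsilon_n)$ of their means. These means are $Q^*-Q$ and $Q+n^{-2}\tau_g(k_2,k_2)$, up to a term $O(\|G_g\|_{op}/n)=O(\epsilon_n)$ from the rank-one part of $\Sigma_Z$. This proves (6).

The squared norm of the correction in (4) is $O_P(\Delta\gamma\ell^2\log^2n)=o_P(\Delta)$. Also
$$|(Q-Q^*)\mathbf 1_{\Gamma>0}-(Q-Q^*)_+|\le|\Gamma-(Q-Q^*)|,$$
and $\epsilon_n\log n=o(\Delta^2)$. Expanding the square, we get
$$ISE(f_n^*,f)=\|\Lambda_0Z-b\|^2-\frac{2\log n}\Delta(Q-Q^*)_++o_P(\Delta).\tag{7}$$

**Upper bound.** Let $\Xi$ and $\sigma$ be the centred loss and its asymptotic standard deviation defined in Lemma 3, with $\kappa=\lambda_0$ and the present $b$. Put $D=4(Q-Q^*)_+/\Delta^2$. We have $I(w(\lambda_0^2-\lambda^2))/n=O(UT^{-2r-1})=o(\Delta)$. Hence (7) and Lemma 1 give
$$\frac{ISE(f_n^*,f)-R_n}\Delta\le\Xi-\frac{\theta^{4r+2}}{N_r}-\frac{\log n}2D+o_P(1).\tag{8}$$
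Since $4\lambda^3(1-\lambda)+2\lambda^4=2\lambda^3(2-\lambda)$, formula (15) and Lemmas 2 and 1 yield
$$\sigma^2\le D+\frac{4Q^*+2n^{-2}\|g\|^2I(w^2\lambda_0^4)}{\Delta^2}+o(1)\le D+(v+o(1))\theta^2+o(1).$$

Pass to a subsequence along which $\theta$, $D$ and $\sigma$ converge in $[0,\infty]$, to $\theta_0$, $D_0$ and $\sigma_0$. By Lemma 3, $\Xi=O_P(1+\theta+\sqrt D)$. If $\theta_0=\infty$ or $D_0>0$, the right side of (8) tends to $-\infty$ in probability. Otherwise $\sigma_0\le\sqrt v\,\theta_0$, the variable $\Xi$ converges in law to $N(0,\sigma_0^2)$, and (3) gives
$$z\sigma_0-\theta_0^{4r+2}/N_r\le\Psi(z\sqrt v).$$
In every case, for each $\varepsilon>0$, the probability that the left side of (8) exceeds $\Psi(z\sqrt v)+\varepsilon$ has upper limit strictly below $\delta$. The sequence of densities was arbitrary, so
$$q_\delta(f_n^*)\le R_n+\Delta\big(\Psi(z\sqrt v)+o(1)\big).$$

**A prior distribution.** Fix an integer $\alpha$ with $4r(1-1/\alpha)>2r+1$, and let $\omega$ be the density proportional to $(1+x^2)^{-\alpha/2}$. Let $\varphi$ be a mixture, with positive weights, of $\omega$ and a smooth compactly supported density. By mollification and truncation, the supremum in (3) may be restricted to such $\varphi$. Put
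$$f_0=\ell^{-1}\varphi(\cdot/\ell),\qquad g_0=f_0\star\eta,\qquad\mu=\frac{g_0^3}{(g_0+1/T)^2},\qquad m=\sqrt\mu.$$
Then $|f_0|_r^2=\gamma|\varphi|_r^2$ and $\ell\|g_0\|^2\to\|\varphi\|^2$.

Choose a smooth even function $\chi$ with values in $[0,1]$ and $|\chi^{(j)}|\le C_jU^{-j}$. We take it equal to $1$ for $2U\le|u|\le T-2U$ and to $0$ outside $U\le|u|\le T-U$. With $\beta=U/T=U^{-2}$, let
$$a=\chi\Big(\frac\lambda{1-\lambda+\beta}\Big)^{1/2},\qquad A=F_a,\qquad B=(1-\Lambda+\beta)A.$$
Then $\|A\|_{op}\le U$, $\|B\|_{op}\le1$ and $AB=F_{\chi^2\lambda}$. Let $\xi$ be Gaussian white noise on $\mathbb R$, and define
$$p=n^{-1/2}KA(m\xi),\qquad f=f_0+p,\qquad g=g_0+n^{-1/2}A(m\xi).\tag{9}$$
The spectrum of $p$ lies in $U\le|u|\le T$. When $\|p/f_0\|_\infty\le1/2$, the function $f$ is therefore a density, $g=f\star\eta$, and $|g/g_0-1|\le\|p/f_0\|_\infty$.

Let $H=\min\{1,(2-4\|p/f_0\|_\infty)_+\}$. For a function $S$ of $\xi$ and of the sample $y=(y_1,\dots,y_n)$, write
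$$\mathbf E\,S=E_\xi\Big[H^2\int S(\xi,y)\prod_ig(y_i)\,dy\Big].$$

**Comparison with a linear estimator.** Let $f^\circ=f_0+\Lambda(f_n-f_0)$, so that $f^\circ-f=\Lambda Z-(1-\Lambda)p$. Given any estimator $\hat f$, let $\hat e=\hat e(y)$ be a unit vector of which $\hat f-f^\circ$ is a multiple. Minimizing over that multiple gives
$$\|\hat f-f\|^2\ge\|f^\circ-f\|^2-\langle\hat e,f^\circ-f\rangle^2.\tag{10}$$
We show that the data cannot find a direction that carries much of the error of $f^\circ$. Precisely, uniformly over all measurable choices of $\hat e(y)$,
$$\mathbf E\langle\hat e,f^\circ-f\rangle^2=o(\Delta).\tag{11}$$
The tool is the integration by parts behind the van Trees inequality (Gill and Levit, 1995), applied in a direction that depends on the data.

Put $\psi=T^{-s}K^*\hat e$, which depends only on $y$ and satisfies $\|\psi\|\le C$. For a function $k$ let $\nu(k)=n^{-1/2}\sum_i\big(k(y_i)-\int kg\big)$. Then
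$$V:=\sqrt n\,T^{-s}\langle\hat e,f^\circ-f\rangle=\nu(\Lambda\psi)-\langle\xi,mA(1-\Lambda)\psi\rangle.$$
By (2), claim (11) means $\mathbf EV^2=o(\gamma T)$. This expectation is finite, since $\mathbf E\|f^\circ-f\|^2$ is.

Fix $y$, and let $\partial$ denote differentiation in $\xi$ in the direction $\zeta=mB\psi$, which has $\|\zeta\|\le C$. Then $\partial g=n^{-1/2}AM_\mu B\psi$. This function is integrable, and its integral is zero because $a(0)=0$. On $\{H>0\}$ the score of the joint law in the direction $\zeta$ is thus
$$S=\nu\big(g^{-1}AM_\mu B\psi\big)-\langle\xi,\zeta\rangle.$$
Since $f^\circ$ does not depend on $\xi$, we have $|\partial V|=|\langle\psi,AM_\mu B\psi\rangle|\le CU$. The Cauchy–Schwarz inequality gives $|\partial p(x)|\le\|\zeta\|(E_\xi p(x)^2)^{1/2}$. By Lemma 4(ii), $H$ is therefore Lipschitz along $\zeta$, with $|\partial H|\le C$.

We apply one-dimensional Gaussian integration by parts along $\zeta$ to $H^2V\prod_ig(y_i)$, and then integrate in $y$. The second step is legitimate because $\mathbf E(S-V)^2<\infty$, as shown next. We obtain
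$$|\mathbf E\,VS|=\Big|E_\xi\int\big(H^2\,\partial V+2VH\,\partial H\big)\prod_ig(y_i)\,dy\Big|\le CU+C(\mathbf EV^2)^{1/2}.\tag{12}$$

It remains to see that $S$ is close to $V$. We have
$$S-V=\nu(\mathcal R\psi)-\beta\langle A(m\xi),\psi\rangle,\qquad\mathcal R=M_{1/g}AM_\mu B-\Lambda.$$
The second term has mean square at most $C\beta^2I(a^2)\le C\beta T=CU$.

For the first term, fix $\xi$ with $H>0$ and write $(\mathcal R\psi)(x)=\langle\mathcal R_x,\psi\rangle$. Then $\nu(\mathcal R\psi)$ is the scalar product of $\psi$ with a normalized sum of centred i.i.d. vectors. However $\psi$ depends on $y$, its mean square is at most
$$C\int g(x)\|\mathcal R_x\|^2dx=C\|M_{\sqrt g}\mathcal R\|_{HS}^2,$$
where $HS$ denotes the Hilbert–Schmidt norm. Decompose
$$\mathcal R=M_{1/g}(AM_\mu-M_\mu A)B+M_{\mu/g-1}AB+(AB-\Lambda).$$
Let $\check a$ be the convolution kernel of $A$. Using $g\ge g_0/2$ and Lemma 4(i), we bound the squared Hilbert–Schmidt norms of $M_{\sqrt g}$ times these three operators by, respectively,
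$$\iint\check a(t)^2\frac{(\mu(x+t)-\mu(x))^2}{g(x)}dx\,dt\le C\int\check a(t)^2t^2(1+|t|)^{2\alpha}dt\le C\sum_{j=1}^{\alpha+1}\|a^{(j)}\|^2\le CU,$$
$$I(\chi^4\lambda^2)\int\frac{(\mu-g)^2}g\le CT\Big(\int(g_0-\mu)+\int\frac{(g-g_0)^2}{g_0}\Big),$$
$$I\big((1-\chi^2)^2\lambda^2\big)\le CU.$$
The middle bound has expectation $o(\gamma T)$ by Lemma 4(i) and (ii). Since $U=o(\gamma T)$, we conclude that $\mathbf E(S-V)^2=o(\gamma T)$. With (12), this gives
$$\mathbf EV^2=\mathbf E\,VS-\mathbf E\,V(S-V)\le o(\gamma T)+o\big(\sqrt{\gamma T}\big)(\mathbf EV^2)^{1/2},$$
and (11) follows.

**Lower bound.** Fix $\varepsilon>0$ and consider the event
$$H=1,\qquad-2\varepsilon\le\frac{|p|_r^2-L}\gamma+|\varphi|_r^2\le-\varepsilon.\tag{13}$$
By Lemma 4(ii) and (iii), its probability has a positive limit. All derivatives of $\varphi$ are square integrable and $p$ has no spectrum in $(-U,U)$. So on (13) the cross term in $|f_0+p|_r^2$ is smaller than any power of $1/T$, and $f\in W(r,L)$ for large $n$.

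Let $\Xi$ and $\sigma$ be as in Lemma 3, now with $\kappa=\lambda$ and $b=(1-\Lambda)p$. By (15), (5) and Lemma 4(ii) and (iv), $\sigma^2\to v\|\varphi\|^2$ in probability on (13). We may therefore shrink (13) to an event $\Omega_n$, still of probability bounded away from zero, on which this convergence is uniform. Lemma 3 applies to every sequence of points of $\Omega_n$. Hence there is $\delta'>\delta$ such that, uniformly on $\Omega_n$,
$$P_f\big(\Xi>z\sqrt v\,\|\varphi\|-\varepsilon\big)\to\delta'.$$
Since $\|b\|^2=T^{-2r}|p|_r^2$ exactly, on $\Omega_n$ we have
$$\frac{\|f^\circ-f\|^2-R_n}\Delta=\Xi+\frac{|p|_r^2-L}\gamma\ge\Xi-|\varphi|_r^2-2\varepsilon.\tag{14}$$

Now draw $\xi$ conditionally on $\Omega_n$. Under this prior the last term of (10) still has mean $o(\Delta)$, by (11). So, for $n$ large and every estimator $\hat f$,
$$\sup_{f\in W(r,L)}P_f\Big(ISE(\hat f,f)>R_n+\Delta\big(z\sqrt v\,\|\varphi\|-|\varphi|_r^2-4\varepsilon\big)\Big)>\delta.$$
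Letting $\varepsilon\to0$ and taking the supremum over $\varphi$ proves the theorem.

The first assertion of the corollary follows by applying the theorem at every $\delta$, since $\Psi$ vanishes on $(-\infty,0]$ and is continuous and strictly increasing on $[0,\infty)$. For the last assertion, take expectations in (10) and (14). We have $E_f\Xi=-\|\Lambda f\|^2/(n\Delta)=o(1)$, and $|\varphi|_r$ and $\varepsilon$ can be made arbitrarily small. This gives the lower bound $R_n-o(\Delta)$, and $\Lambda f_n$ gives the upper bound $R_n$. □

## 3 Other estimators

We now examine the two classical linear estimators. Condition (N2) is not needed here.

### 3.1 The sinc kernel estimator

The following result is the worst-case counterpart of the central limit theorem of Butucea (2004).

**Theorem 3** *Let $r>1/2$, assume (N1), and let $T$ be any sequence such that $n/T^{2r+2s+1}$ has a positive finite limit. Put $v_0=\lim2T^{4r+1}n^{-2}I(w^2\mathbf 1_{[-T,T]})$. For each fixed $\delta\in(0,1)$, the estimator (1) satisfies*
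$$q_\delta(f_n)=LT^{-2r}+\frac{I(w\mathbf 1_{[-T,T]})}n+\big(\Psi(z\sqrt{v_0})+o(1)\big)\,T^{-2r-\frac{2r+1}{4r+1}}.$$
*If $T$ minimizes the sum of the first two terms, then $v_0=8\pi r^2L^2/(4s+1)$.*

*Proof.* Define $\ell,\gamma,\Delta,U$ from the present $T$; Lemma 1 and (2) remain valid. Apply Lemma 3 with $\kappa=\mathbf 1_{[-T,T]}$ and $b=f-F_\kappa f$. Here $F_\kappa b=0$, so $\sigma^2=(v_0+o(1))\ell\|g\|^2$. By Lemma 1, the ISE minus the first two terms is at most $\Delta(\Xi-\theta^{4r+2}/N_r)$, and $\sigma^2\le(v_0+o(1))\theta^2+o(1)$. The upper bound follows by the argument after (8), with $D=0$.

For the lower bound, let $\varphi$ be a density with compact spectrum. By Fejér smoothing, such densities suffice in (3). Put
$$f(x)=\ell^{-1}\varphi(x/\ell)\big(1+\rho\cos((T+1)x)\big),$$
with $\rho$ chosen so that $|f|_r^2=L$. Then $\rho^2\asymp\ell T^{-2r}\to0$. For large $n$, $f$ is a density and its oscillating part has spectrum in $T<|u|<T+2$. Consequently
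$$\|b\|^2=T^{-2r}(1+O(1/T))(L-\gamma|\varphi|_r^2)=LT^{-2r}-\Delta(|\varphi|_r^2+o(1)),$$
and $\sigma^2\to v_0\|\varphi\|^2$. By Lemma 3, the ISE minus the first two terms, divided by $\Delta$, converges in law to $N(-|\varphi|_r^2,v_0\|\varphi\|^2)$. Taking the $(1-\delta)$-quantile and the supremum over $\varphi$ gives the lower bound.

The minimizing $T$ satisfies $w(T)/(\pi n)=2rLT^{-2r-1}$, which gives the stated value of $v_0$. □

### 3.2 Pinsker's estimator

Pinsker's filter shrinks low frequencies too, so a density can have the largest possible bias without being spread out. This costs a power of $n$ in the second term.

**Theorem 4** *Let $r>1/2$, assume (N1), and take $T$ as in Section 2. For each $\delta<1/2$ there is $c>0$ such that $q_\delta(\Lambda f_n)\ge R_n+cT^{-2r-1/2}$ for large $n$. In particular $(q_\delta(\Lambda f_n)-R_n)/\Delta\to\infty$.*

*Proof.* Let $f$ be Fejér's density, dilated so that $|f|_r^2=L$, and let $b=(1-\Lambda)f$. For large $n$ we have $\|b\|^2=LT^{-2r}$. Thus $ISE(\Lambda f_n,f)=R_n+\Delta\Xi$, in the notation of Lemma 3 with $\kappa=\lambda$. Since $g$ is fixed, $\sigma^2\ge c\ell\to\infty$, and $\Xi/\sigma$ converges in law to $N(0,1)$. It remains to note that $z>0$ and $\Delta\ell^{1/2}=T^{-2r-1/2}$. □

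## 4 Auxiliary results

In Lemmas 2 and 3 we assume only $r>1/2$, (N1) and $T\asymp n^{1/(2r+2s+1)}$. A sequence of real even functions $k$ is called *regular* if $T^{-2s}k(T\cdot)$ converges in $L_2$. All the functions to which we apply Lemma 2 are regular, by (N1) and bounded convergence.

**Lemma 2** *Let $k,k'$ be regular. For all $g_1,g_2\in L_2$,*
$$n^{-2}|\operatorname{tr}(F_kM_{g_1}F_{k'}M_{g_2})|\le C\ell\Delta^2\|g_1\|\|g_2\|.$$
*Moreover, uniformly over $f\in W(r,L)$,*
$$n^{-2}\tau_g(k,k')=n^{-2}\|g\|^2I(kk')+o(\Delta^2)(1+\ell\|g\|^2).$$

*Proof.* The first bound follows from $\|F_kM_{g_1}\|^2_{HS}=I(k^2)\|g_1\|^2$ and (2). For the second, write
$$\tau_g(k,k')=\frac1{2\pi}\int|\Phi^g(t)|^2\,I\big(k\,k'(\cdot+t)\big)dt.$$
The inner integral is $O(T^{4s+1})$ for all $t$. By continuity of translations in $L_2$, it equals $I(kk')+o(T^{4s+1})$ uniformly for $|t|\le U$. Finally $I(|\Phi^g|^2\mathbf 1_{|t|>U})\le LU^{-2r}=o(1/\ell)$. □

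The next lemma allows the density to vary with $n$ and the cross term to be present.

**Lemma 3** *Let $\kappa$ be $\mathbf 1_{[-T,T]}$, $\lambda$ or $\lambda_0$. Let $f\in W(r,L)$ and the nonrandom function $b\in L_2$ depend on $n$, with $\|b\|\le CT^{-r}$. With $Z=f_n-E_ff_n$, put*
$$\Xi=\frac{\|F_\kappa Z-b\|^2-\|b\|^2-I(w\kappa^2)/n}\Delta,\qquad\sigma^2=\frac{4\operatorname{Var}_f[(K^*F_\kappa b)(Y_1)]}{n\Delta^2}+\frac{2\|g\|^2I(w^2\kappa^4)}{n^2\Delta^2}.$$
*Along any subsequence on which $\sigma\to\sigma_0<\infty$, $\Xi$ converges in law to $N(0,\sigma_0^2)$. Along any subsequence on which $\sigma\to\infty$, $\Xi/\sigma$ converges in law to $N(0,1)$. If $b$ has no spectrum in $(-U,U)$, then*
$$\sigma^2=\frac4{n\Delta^2}\int g\,(K^*F_\kappa b)^2+\frac{2\|g\|^2I(w^2\kappa^4)}{n^2\Delta^2}+o(1).\tag{15}$$

*Proof.* The mean of $(K^*F_\kappa b)(Y_1)$ is $\langle F_\kappa b,f\rangle$. Under the condition on the spectrum of $b$, its square is at most $CT^{-2r}U^{-2r}=o(n\Delta^2)$. This gives (15).

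Write $\sqrt n\,T^{-s}F_\kappa Z=n^{-1/2}\sum_iW_i$ and $b'=\sqrt n\,T^{-s}b$. The $W_i$ are centred and i.i.d., and $\|W_i\|^2$ and $\|b'\|^2$ are at most $CT$. Their covariance operator
$$\Sigma=T^{-2s}(F_\kappa KM_gK^*F_\kappa-F_\kappa f\otimes F_\kappa f)$$
has bounded norm. Up to an additive constant, $\Xi/(1+\sigma)$ equals $\|n^{-1/2}\sum_iW_i-b'\|^2/d$, where
$$d=nT^{-2s}\Delta(1+\sigma)\ge c\gamma T\ge cT^{1/3}.$$

Following Lindeberg's method, we replace the $W_i$ one at a time by Gaussian vectors with covariance $\Sigma$, in the expectation of $x\mapsto\exp(it\|x\|^2/d)$ for fixed $t$. Let $y$ be the normalized summand being exchanged, of either kind. Let $x$ be the sum of the other normalized summands minus $b'$. It is independent of $y$, and $E\|x\|^4\le CT^2$. The Taylor terms of orders one and two have the same expectation for both kinds of summand. The remainder is at most
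$$C\big(|\langle x,y\rangle|+\|y\|^2\big)^3d^{-3}+C\big(|\langle x,y\rangle|+\|y\|^2\big)\|y\|^2d^{-2}.$$
For both kinds,
$$E[\langle x,y\rangle^2\mid x]\le\frac{C\|x\|^2}n,\qquad E[|\langle x,y\rangle|^3\mid x]\le\frac{C\|x\|^3T^{1/2}}{n^{3/2}},\qquad E\|y\|^6\le\frac{CT^3}{n^3}.$$
The total error is therefore
$$O\big(T^2n^{-1/2}d^{-3}+T^{3/2}n^{-1/2}d^{-2}+T^2/n\big),$$
which tends to zero because $n\ge cT^3$.

For a centred Gaussian vector $W$ with covariance $\Sigma$, the variable $\|W-b'\|^2$ has mean $\|b'\|^2+\operatorname{tr}\Sigma$. Its cumulant of order $j\ge2$ is
$$2^{j-1}(j-1)!\,\big(\operatorname{tr}\Sigma^j+j\langle b',\Sigma^{j-1}b'\rangle\big).$$
The rank-one part of $\Sigma$ changes $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$ by $O(1)$. By Lemma 2 and the bound $\sigma^2\ge c\ell\|g\|^2$, the Gaussian version of $\Xi/(1+\sigma)$ has mean $o(1)$ and variance $\sigma^2/(1+\sigma)^2+o(1)$. Since $\Sigma$ is bounded, its cumulants of order $j\ge3$ are $O(d^{2-j})=o(1)$. The lemma follows. □

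**Lemma 4** *Under the assumptions of Theorem 1, the objects in (9) have the following properties, where expectations and probabilities refer to $\xi$.*

*(i) $\|a^{(j)}\|^2\le C_jU$ for $j\ge1$, $\ |\mu(x+t)-\mu(x)|\le C|t|(1+|t|)^\alpha g_0(x)$, and $\int(g_0-\mu)=o(\gamma)$.*

*(ii) $E\,p(x)^2\le Cf_0(x)^2$ for all $x$, $\ \|p/f_0\|_\infty\to0$ in probability, and $E\int(g-g_0)^2/g_0=o(\gamma)$.*

*(iii) $(|p|_r^2-L)/\gamma$ converges in law to a centred normal variable with positive variance.*

*(iv) $n^{-1}\int g_0\,(K^*\Lambda(1-\Lambda)p)^2=n^{-2}\|g_0\|^2I(w^2\lambda^3(1-\lambda))+o_P(\Delta^2)$.*

*Proof.* (i) Let $d(u)$ be the distance from $u$ to $\{0,\pm T\}$. On $0<|u|<T$, each of the functions $k=\lambda$ and $k=1-\lambda+\beta$ satisfies $|k^{(j)}|\le C_jd^{-j}k$. Hence $|a^{(j)}|\le C_jUd^{-j}\mathbf 1_{d\ge U}$, which gives the first bound.

Put $\omega_\ell=\ell^{-1}\omega(\cdot/\ell)$. Then $\omega_\ell(x+t)\le C(1+|t|)^\alpha\omega_\ell(x)$. Since $\eta$ has all moments, it follows that $f_0\asymp g_0\asymp\omega_\ell$ and $|f_0'|+|g_0'|\le C\omega_\ell$. The second bound now follows from $|\mu'|\le|g_0'|$. Finally,
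$$0\le\int(g_0-\mu)\le2\int\min(g_0,1/T)\le C(\ell/T)^{1-1/\alpha}=o(\gamma),$$
by the choice of $\alpha$.

(ii) Let $k$ be the convolution kernel of $KA$, so that $E\,p(x)^2=n^{-1}(k^2\star\mu)(x)$. By (N2), every derivative of $1/\Phi^\eta$ is $O(T^s)$ on $[-T,T]$. Also $\mu(x+t)\le C(1+|t|)^{3\alpha}\mu(x)$. Plancherel's formula and (i) then give
$$E\,p(x)^2\le\frac{C\mu(x)}n\int k(t)^2(1+|t|)^{3\alpha}dt\le C\mu(x)\,T^{-2r-1}(\|a\|^2+U).$$
We have $\|a\|^2\le CT$ if $r<1$, and $\|a\|^2\le2T^{5/3}$ in all cases. Thus $E\,p(x)^2\le C\mu(x)T^{-1-\epsilon}$ for some $\epsilon>0$.

The same bound holds for $g-g_0$, whose kernel is $\check a$. This proves the last assertion, since $\mu\le g_0$ and $1/T=o(\gamma)$. The bound also holds for $p'$, with an extra factor $T^2$.

Put $\rho=p/f_0$. Since $\mu/f_0^2\le CT\min(1,T\omega_\ell)$,
$$E\rho(x)^2+T^{-2}E\rho'(x)^2\le CT^{-\epsilon}\min(1,T\omega_\ell(x)).$$
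This contains the first assertion. For an integer $j>2/\epsilon$, Gaussian moment bounds give
$$E\|\rho\|_\infty^{2j}\le2j\int E\big[|\rho|^{2j-1}|\rho'|\big]\le CT^{2-\epsilon j}\to0.$$

(iii) Let $k=w(1-\lambda)^2a^2$. The variable $|p|_r^2$ is the Gaussian quadratic form associated with the nonnegative operator $n^{-1}T^{2r}M_mF_kM_m$. Observe that
$$\chi^2\lambda(1-\lambda)-\beta\le(1-\lambda)^2a^2\le\lambda(1-\lambda).$$
By the definition of $T$ and by (i), the mean of the form is
$$n^{-1}T^{2r}I(k)\int\mu=(L+O(U/T))(1-o(\gamma))=L+o(\gamma).$$
Its variance is $2T^{4r}n^{-2}\tau_\mu(k,k)$. We have $\|g_0-\mu\|^2\le\|g_0\|_\infty\int(g_0-\mu)=o(1/\ell)$. Lemma 2 thus lets us replace $\mu$ by $g_0$, and shows that the variance divided by $\gamma^2$ has a positive finite limit. The norm of the operator is at most $C\|\mu\|_\infty/T\le C\gamma^2$, which is negligible against the standard deviation. So the standardized cumulants of order at least three tend to zero.

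(iv) Now let $k=w\lambda(1-\lambda)a$. The left side is the Gaussian quadratic form associated with $n^{-2}M_mF_kM_{g_0}F_kM_m$. Replacing $\mu$ by $g_0$ as before, Lemma 2 gives for its mean
$$n^{-2}\operatorname{tr}(F_kM_\mu F_kM_{g_0})=n^{-2}\|g_0\|^2I(w^2\lambda^3(1-\lambda))+o(\Delta^2)=O(\Delta^2).$$
The norm of the operator is at most $Cn^{-2}T^{4s}\ell^{-2}=O(\gamma^2\Delta^2)$. The variance is at most twice the product of the norm and the mean, hence $o(\Delta^4)$. □
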